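# Can Collusion by Thompson Sampling Be Predicted? Undecidability in Two-Player Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play a matrix game, each running Gaussian Thompson sampling on its own noisy payoffs. We prove that no algorithm can predict from the payoff matrices whether they collude. The result holds for standard normal priors, a fixed number of actions, and games whose only pure Nash equilibrium is strict. For each $\varepsilon\in(0,1/2)$, it is undecidable which of two outcomes has probability at least $1-\varepsilon$: play converges to that equilibrium, or the equilibrium is never played and both players earn more than it pays in the long run. The proof shows that the exponentially long waits between explorations can store and process information reliably despite the noise. The games are built for this purpose. They have tied payoffs and a large payoff range, and they may also have mixed equilibria.

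## 1 Introduction

Independent learning algorithms can reach outcomes that pay every firm more than competition would. A regulator would like to know in advance which markets are exposed to this risk.

Xiong, Chen and Gao (2024) study this problem for Thompson sampling in two-player games with a unique pure Nash equilibrium. They prove almost sure convergence to the equilibrium when the rival's influence on a player's payoffs is small relative to the gaps between that player's actions. Outside this class, their simulations show both competition and collusion. Their aim is a criterion that separates the safe games from the susceptible ones, and their condition is a sufficient one. This raises the question of whether the classification can be completed.

> *Is there a procedure that reads the payoff matrices and predicts whether Thompson sampling will collude?*

We show that there is none, in the same learning model.

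### 1.1 A Motivating Example

Xiong, Chen and Gao simulate a Prisoner's Dilemma for $10^6$ rounds and find cooperation at the end of 22.6% of the runs. A rough calculation shows why such evidence is hard to interpret. An action that has $N$ observations and trails the leader by $\Delta$ is not tried again for about $\exp(N\Delta^2/2)$ rounds. For $N=10$ and $\Delta=2$, this already exceeds $10^8$.

Play that looks settled can therefore carry hidden information. The counts of the abandoned actions determine when, and in which order, those actions return. The disturbance that follows creates new counts, which govern a still longer wait. We show that this process can carry out any computation.

### 1.2 Our Contributions

**Undecidability of collusion.** Theorem 1 reduces the halting problem to predicting Thompson sampling with standard priors, in games with a unique pure equilibrium. Collusion is measured against that equilibrium. It follows that the probability of convergence cannot be computed even to within $0.49$. No computable simulation horizon is long enough to reveal the outcome.

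**Control of the dynamics over exponentially separated times.** Our sample-path argument follows play through infinitely many alternations between active competition and apparent convergence. Information passes from play counts to exploration times, then to confidence bounds, and then back to play counts. The errors shrink fast enough that one event of high probability covers the whole infinite computation.

Table 1 compares our result with the closest undecidability results.

| Work | Dynamics | Feedback | Result |
|---|---|---|---|
| Andrade et al. (2022) | Continuous-time replicator | Exact | Reachability is undecidable |
| Hirota (2026) | Continuous-time replicator | Exact | Convergence probability can be noncomputable |
| This paper | Discrete-time Thompson sampling | Own noisy payoff | Convergence versus collusion is undecidable |

*Table 1: Undecidability in learning dynamics.*

### 1.3 Literature Review

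Calvano et al. (2020) and Hansen et al. (2021) document collusion by Q-learning and by upper confidence bound algorithms. Douglas et al. (2024) relate collusion by bandit learners to synchronized play. Bichler et al. (2024) mostly find competitive outcomes in experiments that include Thompson sampling. Nisan and Zerah (2026) identify a broad class of learners that eliminate iteratively dominated actions. Our result limits how far a classification of games can go for Thompson sampling.

The idea of embedding computation in game dynamics is due to earlier work, in particular that of Table 1. Andrade et al. also simulate bounded computations by multiplicative weights, and they identify accumulating error as the obstacle to unbounded computation in discrete time. Here we must overcome sampling and payoff noise as well.

We use Conway's (1987) model of computation and the familiar encoding of counters by negative powers, as in Koiran et al. (1994). The index in our analysis is the classical upper confidence bound (Lai and Robbins, 1985). Its connection with Thompson sampling in stationary bandits is well known; see Kaufmann et al. (2012) and Han (2026).

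## 2 Two-Player Game with Thompson Sampling

### 2.1 Problem Formulation

We use Algorithm 1 of Xiong, Chen and Gao. Each player has finitely many actions, called *arms*. When arms $i$ and $j$ are played, the players observe $A_{ij}$ and $B_{ij}$, respectively, plus independent standard normal noise. They observe nothing else.

Each arm has a normal prior with variance 1. After $N-1$ plays, its posterior has variance $1/N$. Its posterior mean is the sum of the prior mean and the observed payoffs, divided by $N$. In each round, each player draws independently from the posterior of every arm and plays the arm with the largest draw.

Play *converges* to a pure equilibrium if both players' conditional probabilities of choosing their equilibrium arms tend to one.

### 2.2 Game Dynamics

We will multiply payoffs and prior means by a large integer $K$. In the analysis we divide by $K$ again, so the noise has standard deviation $\sigma=1/K$.

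For an arm $i$, let the *count* $N_i$ be one plus its number of plays. Let the *weight* $R_i$ be its prior mean plus the sum of its payoffs without noise, and let its *mean* be $x_i=R_i/N_i$. Its posterior draw is
$$\theta_i=x_i+\sigma z_i/\sqrt{N_i}.$$
Here the *score* $z_i$ is a fresh standard normal variable plus the arm's accumulated standardized noise divided by $\sqrt{N_i}$. In round $t$, define
$$s=s(t)=\sigma\sqrt{2\log t},\qquad J_i=x_i+s/\sqrt{N_i}.$$
We call $J_i$ the *index* and $s/\sqrt{N_i}$ the *bonus*.

Hold $s$ fixed, and suppose that an arm with nonnegative mean earns $w$ at each play. Its new index $J'$ satisfies
$$J'\ge\min\{J,w\}\quad\text{after any number of plays},\tag{1}$$
$$J'-J\le\frac{w-J/2}{N+1}\quad\text{after one play}.\tag{2}$$
These follow from $\sqrt{N/(N+n)}\ge N/(N+n)$ and $\sqrt{N/(N+1)}\le1-1/(2N+2)$.

### 2.3 The Program, the Game and Its Equilibrium

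**The halting problem.** A finite list of positive fractions acts on a positive integer $n$ as follows. Replace $n$ by $np/q$, where $p/q$ is the first fraction that gives an integer, and halt if there is none. There is a list for which the set $\mathcal H$ of inputs that eventually halt is undecidable (Conway, 1987). Fix such a list, with its fractions in lowest terms.

**The program.** We use two real registers $(\xi,\zeta)$. An *instruction* $e$ computes
$$\gamma_1=\lambda_1\xi,\quad\gamma_2=\lambda_2\chi,\quad\gamma_3=\lambda_3\zeta+o_3,\quad\gamma_4=\lambda_4\zeta+o_4,\tag{3}$$
where $\chi$ is a specified register. It replaces $(\xi,\zeta)$ by $(-\gamma_2,\gamma_3)$ and passes to a successor $e^+$ or $e^-$ according to the sign of $\sum_i\gamma_i$.

For a small constant $\zeta_0>0$, integers $0\le k\le n$ are represented by $|\xi|=\zeta_04^{-n}$ and $\zeta=\zeta_04^{-k}$. We need two tests and three updates:

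| Instruction | $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ | $\chi$ | $(o_3,o_4)$ |
|---|---|---|---|
| Test $k=n$ | $(3,1,1,1)$ | $\xi$ | $(0,0)$ |
| Test $k=0$ | $(1,1,1,15)$ | $\xi$ | $(0,-8\zeta_0)$ |
| Add $(a,a')$ to $(n,k)$ | $(1,4^{-a},4^{-a'},1)$ | $\xi$ | $(0,0)$ |
| Copy, when $k=n$ | $(1,1,1,1)$ | $\zeta$ | $(0,0)$ |
| Reset, when $k=0$ | $(1,1,1/2,1)$ | $\xi$ | $(\zeta_0/2,0)$ |

Tests and updates alternate, with $\xi<0$ at tests. Copy and Reset leave $(n,k)$ unchanged and serve only to correct errors. Starting from $k=0$, one *pass* of the program is as follows.

1. Add $(0,1)$ until $k=n$, recording $k$ modulo the product of the denominators in the finite control. Then Copy.
2. If no fraction applies, go to a final instruction $e^\dagger$, which is a separate instance of the test $k=0$.
3. Otherwise let $p/q$ be the fraction that applies. Add $(p-q,-q)$ until $k=0$. Then Reset.

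A completed pass replaces $n$ by $np/q$. By duplicating loops, we arrange that the instruction graph has no cycle of length two.

**The arms.** Each instruction has a *sender* (she) and a *receiver* (he). Player 1 sends the tests and Player 2 sends the updates. For every instruction, the sender has her own arms $r_1,\dots,r_{13},\nu$, and the receiver has his own arms $c_0,\dots,c_{13},h_1$. We also use the names
$$h_0=c_{13},\quad h_2=c_6,\quad h_3=c_9,\quad h_4=c_3,\quad h_5^+=c_0,\quad h_5^-=c_{12}.$$
Put $k^*=4$ if $\chi=\zeta$, and $k^*=7$ otherwise. For a small $\eta>0$, let
$$(a_0,\dots,a_5)=(3-\eta,\ 3,\ 3+\eta,\ 3+6\eta,\ 7/2,\ 6).$$

**The payoffs.** Every payoff not specified below is zero. Arms belong to instruction $e$ unless marked otherwise.

| Arm | Against | Earns |
|---|---|---|
| $r_k$, $1\le k\le13$ | $c_{k-1}$ | $w_k$ |
| $c_k$, $1\le k\le13$ | $r_k$ | $g_k$ |
| $h_j$ | $\nu$ | $a_j$ |
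| $\nu$ | $h_0$ | $\beta$ |
| $\nu$ | $h_1$ | $b/6$ |
| $\nu$ | $h_2,h_3,h_4,h_5^\pm$ | $b$ |
| $c_0(e^\pm)$ | $h_5^\pm$, same sign | $g_0=4/3$ |
| $r_1(e^\pm)$ | $\nu$ | $3-12\eta$ |
| $r_{k^*+1}(e^\pm)$ | $\nu$ | $3-2\eta$ |

In the last row, $k^*$ is that of $e^\pm$. We set $b=1$, except that $b=b^\dagger$ at $e^\dagger$. Three additions complete the game $(A,B)$.

- Both successors of $e^\dagger$ are a *terminal* node. It has only an arm $D$ of Player 1, which serves as its $c_0$, and an arm $D'$ of Player 2. The pair $(D,D')$ pays $(3b^\dagger,b^\dagger)$.
- An *initial* node has only the arms $h_1,\dots,h_5^\pm$ of Player 1 and $\nu,\omega$ of Player 2. Both its successors are the first test. The table applies to these arms, and $h_1$ also earns 1 against $\omega$.
- Idle arms are added until both players have equally many arms. They earn zero, and the opposing arm $D$ or $D'$ earns 1 against them.

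**The parameters.** The following quantities will describe the lengths of successive stretches of play. Let
$$\ell^\xi=3-12\eta+36\eta e^{-\xi},\qquad\ell^\zeta=3-2\eta+9\eta e^{-\zeta}.$$
Put $\ell_k=\ell^\xi$ for $k<k^*$ and $\ell_k=\ell^\zeta$ otherwise. Define
$$P_0=\frac6{\ell_0}-1,\qquad Q_k=(g_{k-1}-1)P_{k-1}-E_{k-1},\qquad P_k=\Big(\frac{w_k}{\ell_k}-1\Big)Q_k,\tag{4}$$
where $E_k=0$ except for
$$E_{k^*}=\Big(6+\sum_{1\le j<k^*}w_jQ_j\Big)\Big(\frac1{\ell^\zeta}-\frac1{\ell^\xi}\Big).$$

Lemma 3 chooses $\eta$ and $w_k,g_k$ for $k\le12$, and we set $w_{13}=6$. We then choose a small rational $\beta>0$ and a large rational $g_{13}$ such that
$$\beta+14\sqrt{\frac{\beta g_6P_6}{w_kQ_k}}\le\frac b8\quad(1\le k\le13),\qquad g_{13}\ge\frac{18V}{\beta Q_{13}},\qquad V:=6+\sum_{k=1}^{13}w_kQ_k,\tag{5}$$
for all $|\xi|,|\zeta|\le2\zeta_0$. We do this first for $e\ne e^\dagger$, and let $\beta_*$ be the smallest resulting $\beta$. Given a rational $\varepsilon\in(0,1/2)$, we put $b^\dagger=\varepsilon\beta_*/3$ and then choose the parameters of $e^\dagger$.

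**The equilibrium.** Every arm has a reply with positive payoff, so a pure equilibrium must pay both players a positive amount. The only such pairs are $(D,D')$ and the pairs $(\nu,h_j)$ within one node. At $(\nu,h_j)$ with $j\le4$, the receiver prefers $h_5^+$. At $(\nu,h_5^\pm)$, the sender prefers $c_0(e^\pm)$. Hence $(D,D')$ is the unique pure equilibrium. It is strict because each of its arms is the only positive reply to the other.

## 3 Main Results

### 3.1 Preliminary Results

The proofs of the lemmas are in the Appendix. The first lemma supplies the event on which we analyze the dynamics.

**Lemma 1 (Typical Draws).** *Given $\varepsilon>0$ and the number of arms, there are $t_0$ and $Z$ with the following property. For any payoffs and priors, with probability at least $1-\varepsilon$, all scores before $t_0$ have absolute value at most $Z$, and the following hold for every $t\ge t_0$. Here $L=\sqrt{2\log t}$.*

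*(a) All scores in round $t$ have absolute value at most $L+2(\log t)^{1/4}$.*

*(b) Each arm has score at least $L-2(\log t)^{1/4}$ in at least $(\log t)^3$ rounds of the window $(t-t/\log t,\,t]$.*

*(c) Each arm has score at least $0.8L$ in at least $t^{1/3}$ rounds of $(t/2,t)$.*

*(d) If one player uses an arm with count below $t^{0.3}$ in round $t$, then all scores of the other player in that round are at most $0.75L$.*

We call the rounds in (b) *lucky* for the arm. When means are nonnegative, a draw is always at most the index, and a lucky draw is at least the index, up to a factor $1+O((\log t)^{-1/4})$.

The next lemma shows that the program tolerates errors.

**Lemma 2 (Robust Computation).** *There is $\kappa>0$ such that, for every $C_1$, every sufficiently small $\zeta_0$ and every $C$, some $c>0$ has the following property. Let the input be $n$, and let $\delta_0\le c4^{-n}$ and $\delta_{m+1}\le\delta_m^2$. Suppose that the initial registers have error at most $C\delta_0$. Suppose also that, at the $m$-th instruction, each $\gamma_i$ differs from (3) by at most*
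$$C_1\xi^2+C\delta_m\quad\text{if it reads }\xi,\qquad C_1\zeta^2+\kappa|\xi|+C\delta_m\quad\text{if it reads }\zeta.\tag{6}$$
*Then every branch is correct. Moreover, $|\xi|,|\zeta|\le2\zeta_0$, $|\gamma_i|\le1/100$ and $|\sum_i\gamma_i|\ge C\delta_m$ throughout.*

In the game, the numbers $\gamma_i$ are stored in counts. An arm $h_{j+1}$ with mean 1 has index $a_j$ when $s$ equals
$$S_j=(a_j-1)\sqrt{N_{h_{j+1}}},\qquad1\le j\le4.$$
There are two values $S_4^\pm$. The *stored values* $\gamma_1,\dots,\gamma_4$ are the successive differences of
$$\log(S_4^+/4),\quad\log(S_3/3),\quad\log S_1,\quad\log(S_2/2),\quad\log(S_4^-/4).\tag{7}$$

**Lemma 3 (Calibration).** *Given $\kappa>0$, there is $C_1$ with the following property. For every small $\zeta_0>0$ with $e^{\zeta_0}$ rational, there are rational $\eta\le10^{-3}$, $w_k$ and $g_k>1$ such that, whenever $|\xi|,|\zeta|\le2\zeta_0$:*

- *all $P_k,Q_k$ are positive and $w_k>\ell_{k-1}$;*
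- *counts $N_{c_k}$ proportional to $g_kP_k$ store the values (3), with errors bounded by (6) with $\delta_m=0$.*

We now fix the game, with $\kappa$ and $\zeta_0$ as in Lemma 2. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on this game and the number of arms.

For a reference time $W$, put $\tau=s(W)^2$ and $\delta=\tau^{-1/4}$. We assume that $\tau$ is large. Since $\sigma\le1$, we have $(\log W)^{-1/4}=O(\delta)$. An arm is *light* if $N\asymp\tau$, and *tight* if $N\ge\tau^{3/2}$. At times of order $W$, the draw and index of a tight arm are within $O(\delta)$ of its mean.

**Lemma 4 (Descent).** *Suppose that, at a time of order $W$, all arms of a player are light or tight, with bounded nonnegative means, and:*

- *her current arm has count $\asymp W$, and its mean exceeds all her other indices by a positive constant;*
- *a light target arm has index $J_*$ and earns $w$ against the opponent's arm, where $\ell:=\min\{J_*,w\}\ge c$;*
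- *every non-target arm either earns zero against the opponent's arm, or is light and earns at most $0.45\ell$.*

*Then the following holds for as long as the opponent keeps his arm. She first plays only her current arm for at least $cW$ rounds. A non-target index with initial value $J$ stays above $\min\{J,\ell\}-O(\delta)$, and non-target light arms stay light. She completes $\lceil\tau^2\rceil$ plays of the target within $O(W)$ rounds. At that time the target has mean $w+O(\delta)$, and each other index is $\min\{J,\ell\}+O(\delta)$.*

We say that play is *ready for $e$ with registers $(\xi,\zeta)$* at time $W$ if the following conditions hold.

- **(R1)** Every arm is light or tight. A tight arm is either $c_0(e)$ or one of the arms $\nu,h_j$ of the preceding node.
- **(R2)** The sender's arm $h_5^\pm$ that leads to $e$ has count $(1+O(\delta))W$ and mean $6+O(\delta)$. Her other arms have count $O(\delta W)$ and index at most $5.5$. The indices of $r_1$ and $r_{k^*+1}$ are $\ell^\xi+O(\delta)$ and $\ell^\zeta+O(\delta)$. Her remaining arms of $e$ have index at least 5.
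- **(R3)** The receiver's arm $c_0$ has count $O(\tau^2)$ and mean $4/3+O(\delta)$, and it is tight. His other arms have index at most $b+O(\delta)$, with equality for those of $e$. Here $b$ belongs to the preceding node, so $b=1$ unless $e$ is terminal.

**Lemma 5 (Relay).** *Suppose play is ready for an instruction $e$ at time $W$, with $|\xi|,|\zeta|\le2\zeta_0$. Within $O(W)$ rounds it reaches the following state.*

- *For $k\le12$, the arm $c_k$ has mean $1+O(\delta)$ and count $(g_kP_k+O(\delta))W$.*
- *The receiver is playing $h_0$, which has weight at least $9VW/\beta$. His other indices are at most $1+O(\delta)$.*
- *The arm $\nu$ is tight with mean $\beta+O(\delta)$. Each $r_k$ has mean $\beta+O(\delta)$ and weight $(w_kQ_k+O(\delta))W$. The sender's total weight is $(V+O(\delta))W$.*
- *All other arms that were light are still light.*

**Lemma 6 (Rest).** *Suppose that the values stored in this state satisfy $|\gamma_i|\le1/100$ and $|\sum_i\gamma_i|\ge C\delta$, for a sufficiently large $C$. Then play becomes ready for the successor selected by the sign of $\sum_i\gamma_i$. This happens at a time $W'$ with $s(W')^2\asymp W$, and the registers are $(-\gamma_2,\gamma_3)+O(\delta)$. Conditions (R1)–(R3) hold with the new accuracy $\delta'=s(W')^{-1/2}$.*

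### 3.2 Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, there are an integer $d$ and an algorithm that maps each positive integer $n$ to a $d\times d$ game with rational payoffs. The game has a unique pure Nash equilibrium, which is strict. If both players use Thompson sampling with all priors equal to $\mathcal N(0,1)$, then with probability at least $1-\varepsilon$:*

1. *if $n\in\mathcal H$, play converges to the equilibrium;*
2. *if $n\notin\mathcal H$, the equilibrium is never played, and the lower limit of each player's average payoff exceeds that player's equilibrium payoff by at least 1.*

*In particular, no algorithm distinguishes these two cases from the payoff matrices.*

If the prior means may depend on the input, a single game suffices up to scale.

**Theorem 2.** *For every rational $\varepsilon\in(0,1/2)$, there is a game $(A,B)$ with nonnegative rational payoffs and a unique pure Nash equilibrium, which is strict and has positive payoffs, such that the following holds. From $n$ one can compute an integer $K$ and rational prior means for which, in the game $(KA,KB)$, with probability at least $1-\varepsilon$:*

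1. *if $n\in\mathcal H$, play converges to the equilibrium;*
2. *if $n\notin\mathcal H$, the equilibrium is never played, and the lower limit of each player's average payoff is at least $1/\varepsilon$ times that player's equilibrium payoff.*

These theorems concern prediction with high probability. They do not assert that convergence with probability exactly one is undecidable.

## 4 Proof Sketch of Theorem 1

The complete proof is in Appendices G and H. It has four steps.

**Step 1: From indices to counts.** The registers begin as the indices of two of the sender's light arms. The players take turns making each other's current arm unprofitable. A player leaves an arm when its mean falls to the index of a profitable one. The lengths of these stretches follow (4), so the receiver's counts store the result of the instruction.

**Step 2: From counts to times.** The sender settles on $\nu$. The receiver rediscovers the increasingly profitable arms $h_2,\dots,h_5$ as $s$ reaches $S_1,\dots,S_4$. A race between $h_5^+$ and $h_5^-$ selects the branch.

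**Step 3: From times to indices.** During this wait, the receiver explores two arms that are slightly unprofitable. He stops exploring them at $S_2$ and $S_3$, when better arms take over. Their indices therefore record the new registers, and the players exchange roles. Since $\log W'$ is at least of order $W$, the next instruction is executed with much greater accuracy.

**Step 4: Starting and stopping.** Prior means supply the input, and halting leads to $(D,D')$. This gives Theorem 2. For Theorem 1, extra arms make the first few payoffs play the role of those prior means.

## 5 Consequences for Numerical Studies

**Corollary 1.** *Consider rational games with a unique pure equilibrium, played with standard normal priors.*

1. *No algorithm computes the probability of convergence to that equilibrium to within $0.49$.*
2. *For every computable function $f$ of the payoff matrices and every $\varepsilon\in(0,1/2)$, there is a game in which, with probability at least $1-\varepsilon$, play converges to the equilibrium but does not visit it in the first $f(A,B)$ rounds.*

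*Proof.* An algorithm as in part 1 would decide $\mathcal H$, by Theorem 1 with $\varepsilon=0.005$. For part 2, the proof of Theorem 1 shows that the equilibrium is not played before the program halts. Each instruction takes at least one round. No computable function bounds the halting times on $\mathcal H$, since otherwise $\mathcal H$ would be decidable. ∎

## 6 Conclusion

Two Thompson samplers that see only their own noisy payoffs can together execute an arbitrary program. Whether they compete or collude can depend on whether that program halts. Sufficient conditions for convergence therefore cannot be extended to a general method for estimating the risk of collusion.

It remains open whether prediction is undecidable for games without ties, or for games with no mixed equilibria. Our result also leaves room for complete criteria in structured pricing models.

## Appendix A: Proof of Lemma 1

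Index the payoff noise by the arm and its play number. By the law of the iterated logarithm, almost surely for all large $t$, the noise part of every score up to round $t$ is at most $(\log t)^{1/4}$ in absolute value. The fresh parts are independent standard normal variables $G$. For large $t$,
$$\Pr\big(|G|>L+(\log t)^{1/4}\big)\le t^{-1}e^{-(\log t)^{3/4}},$$
$$\Pr\big(G\ge L-(\log t)^{1/4}\big)\ge t^{-1}e^{(\log t)^{3/4}},\qquad\Pr(G\ge0.81L)\ge t^{-0.66}.$$
The first bound is summable and gives (a). The other two, with Chernoff's inequality, give summable failure probabilities for (b) and (c).

For (d), in $(T,2T]$ a player uses arms with count below $t^{0.3}$ at most $O(T^{0.3})$ times. Given the past and this player's choice, the opponent's fresh variables are standard normal. The probability that one of them exceeds $0.74L$ is $O(T^{-0.54})$. The union bound is thus $O(T^{-0.24})$, which is summable over dyadic $T$.

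These bounds do not depend on payoffs or priors. Choose $t_0$ large and then $Z$ large. ∎

## Appendix B: Proof of Lemma 2

With exact registers, the sum for the test $k=n$ is $4\xi+2\zeta$. It equals $-2\zeta$ if $k=n$ and is at least $\zeta$ otherwise. The sum for the test $k=0$ is $2\xi+16\zeta-8\zeta_0$. It is at least $6\zeta_0$ if $k=0$ and at most $-4\zeta_0$ otherwise. For an update, the sum is at least $\zeta$.

Write $|\xi|=\zeta_04^{-n}e^u$ and $\zeta=\zeta_04^{-k}e^v$, where $(n,k)$ now denotes the current pair. Suppose $|u|,|v|\le0.02$. An exact Copy replaces $u$ by $v$. An exact Reset replaces $v$ by $\log((1+e^v)/2)$, whose absolute value is at most $0.6|v|$. Other exact instructions preserve $u$ and $v$. The errors (6) cause an additional change of at most
$$C_0\big(C_1\zeta_04^{-k}+\kappa4^{-(n-k)}+C\delta_m4^n/\zeta_0\big),$$
where $C_0$ depends only on the fractions.

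Within a pass, each value of $k$ and each value of $n-k$ occurs at most four times. Choosing $\kappa$ and then $\zeta_0$ small makes the first two terms sum to at most $0.001$ over any pass. The value of $n$ grows by a bounded amount per instruction, whereas $\delta_m\le\delta_0^{2^m}$. For small $c$, the third term and the initial error therefore sum to at most $0.001$ over the entire run.

By induction, $|v|\le0.003$ at the start of every pass, since $0.6(0.003+0.002)=0.003$. Hence $|v|\le0.005$ throughout. Every pass contains a Copy, so $|u|\le0.01$ throughout. For small $\kappa,\zeta_0,c$, each sum keeps its sign and has absolute value at least $\zeta/2\ge C\delta_m$. The remaining bounds follow from the smallness of $\zeta_0$. ∎

## Appendix C: Proof of Lemma 3

Choose a rational $\eta\le10^{-3}$ such that $40\eta$ is below every slope $\lambda_i$ in the program. Put $g_{3i}=4/3$, and put $w_k=6$ when $3\nmid k$. Put $g_{3i-2}=2$, except at $3i-2=k^*$.

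The arms in (7) are $c_0,c_3,c_6,c_9,c_{12}$, in that order. By (4), $e^{2\gamma_i}$ is a fixed positive rational multiple of
$$\frac{P_{3i}}{P_{3i-3}}=\prod_{k=3i-2}^{3i}\Big(\frac{w_k}{\ell_k}-1\Big)\Big(g_{k-1}-1-\frac{E_{k-1}}{P_{k-1}}\Big).$$
The three levels in this product are one function $\ell$ of the register that $\gamma_i$ should read. We choose the remaining parameters for $i=1,2,3,4$ in turn.

If $3i-2=k^*$, one factor contains $E_{k^*}/P_{k^*}$, which does not depend on $g_{k^*}$. Take $g_{k^*}$ so large that, near the origin, this factor is positive and both partial derivatives of its logarithm are at most $\min\{\eta,\kappa\}$ in absolute value. This is the only dependence of any $\gamma_i$ on the wrong register, and it is bounded by $\kappa|\xi|$.

At the origin, the derivative of $\gamma_i$ in its own register is
$$\frac{|\ell'|}{2\ell}\Big(\frac{12}{6-\ell}+\frac{w_{3i}}{w_{3i}-\ell}\Big)+\rho,$$
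where $\rho$ is rational, $|\rho|\le\eta$ and $0<|\ell'|/\ell\le12\eta$. As $w_{3i}$ ranges over $(\ell,\infty)$, this expression takes every value above $33\eta$. A rational choice therefore gives exactly $\lambda_i$.

Finally, $g_{3i-1}-1$ is a free positive factor in the product. Choose it so that $\gamma_i(0,0)=o_i$, where $o_1=o_2=0$. It is rational because $e^{2o_i}$ is.

The offsets enter only through $g_8$ and $g_{11}$, which do not affect $E_{k^*}/P_{k^*}$. Thus the derivatives of the $\gamma_i$, and the neighborhood on which all quantities are positive, do not depend on $\zeta_0$. Taylor's theorem gives $C_1$. ∎

## Appendix D: Proof of Lemma 4

Let $y$ be the largest mean of a tight non-target arm. These arms earn zero, so $y$ is nonincreasing. An arm can be played only if its index is at least $y-O(\delta)$.

The current arm's mean changes by $O(1/W)$ per play. It is therefore the only arm played for the first $cW$ rounds, and its mean stays within $O(\delta)$ of $y$. Consequently $y$ changes by $O(\delta)$ over any window of Lemma 1(b).

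Stop when the target completes its plays or when $y<0.99\ell$. Before then, every arm played has index at least $0.98\ell$. A tight non-target arm has fixed weight, so it is played $O(W)$ times. A light non-target arm earns at most $0.45\ell$, so it is played $O(\tau)$ times. By (2), these plays lower its index. We thus stop within $O(W)$ rounds, during which $s$ changes by a factor $1+O(1/\log W)$.

The target and the light arms account for $O(\tau^2)$ plays, which is fewer than $(\log t)^3$. Hence, in each window, every arm $i$ has a lucky round in which a tight non-target arm is played. In that round,
$$J_i\le y+O(\delta).\tag{8}$$
By (1), the target's index is always at least $\ell$. So $y\ge\ell-O(\delta)$ throughout, and the stop is caused by the target.

The target's first play requires $y\le J_*+O(\delta)$. At its last play, its mean and index are $w+O(\delta)$, so $y\le w+O(\delta)$. The final value of $y$ is therefore $\ell+O(\delta)$.

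Applying (8) in the last window, and using monotonicity, bounds every non-target index above by $\min\{J,\ell\}+O(\delta)$. Such an index falls only when its arm is played. It is then at least $\ell-O(\delta)$ and falls by $O(1/\tau)$. This gives the lower bound. ∎

## Appendix E: Proof of Lemma 5

We apply Lemma 4 to the two players alternately. The sender descends against $c_k$ with target $r_{k+1}$, and the receiver descends against $r_{k+1}$ with target $c_{k+1}$.

The payoff hypotheses hold. Against $r_k$, only $c_k$ earns anything. Against $c_k$ with $k\le12$, the only non-target arms with positive payoffs are $\nu$ and $c_0(e^\pm)$. They are light by (R1) and the absence of two-cycles, and they earn at most $4/3<0.45\cdot3$.

By (R2), (R3) and the index update in Lemma 4, the sender's descent against $c_k$ ends at level $\ell_k$. Each of the receiver's descents ends at level 1. All these levels have error $O(\delta)$.

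We compute durations in units of $W$, with errors $O(\delta)$. An arm earning zero keeps its weight, so its count at level $\ell$ is its weight divided by $\ell$.

- In the first descent, the sender's old arm has weight 6 and count 1. It is played for a further $6/\ell_0-1=P_0$ units.
- Before the receiver's descent against $r_k$, the arm $c_{k-1}$ has weight $g_{k-1}P_{k-1}$ and count $P_{k-1}+E_{k-1}$. Its mean reaches 1 after $Q_k$ units.
- The arm $r_k$ then has weight $w_kQ_k$ and count $Q_k$. Its mean reaches $\ell_k$ after $P_k$ further units of play.
- Other arms take $O(\delta)$ units, except at $k=k^*$. There the sender's earlier arms fall from $\ell^\xi$ to $\ell^\zeta$, which takes $E_{k^*}$ units.

It remains to check that the opponent keeps the same arm during each descent. That arm is tight, and its initial mean exceeds its owner's other indices by a constant. For the first $cW$ rounds it earns only its designated payoff. The lower bounds in Lemma 4 limit the rounds with any other payoff to $O(\delta W)$, which preserves the gap. At $k=k^*$ there are up to $E_{k^*}W$ additional rounds with payoff zero. The gap persists because $Q_{k^*+1}>0$ gives
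$$\frac{g_{k^*}P_{k^*}}{P_{k^*}+E_{k^*}}>1.$$
So there is no first round in which the opponent switches.

Finally, apply Lemma 4 against $h_0=c_{13}$, with target $\nu$ and level $\beta$. All the sender's other arms earn zero. She first plays $r_{13}$ for at least $Q_{13}W/2$ rounds, so by (5) the weight of $h_0$ is at least $9VW/\beta$. The whole descent takes at most $(V/\beta+O(\delta))W$ rounds. The receiver therefore keeps $h_0$, and the stated conclusions follow. ∎

## Appendix F: Proof of Lemma 6

We divide play into phases. For $0\le j\le4$, phase $j$ ends when the receiver has played $h_{j+1}$ at least $s^4$ times since the relay. For $j=4$ this refers to either of $h_5^\pm$. Call that arm $h_5$, and call its successor $e'$. Phase 5 ends when the sender has played $c_0(e')$ at least $s^4$ times within that phase. Let $s_j$ be the value of $s$ at the end of phase $j$.

Steps 1–3 form a joint induction on rounds. Each assertion about a round uses the others only for earlier rounds.

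**Step 1: The players do not explore simultaneously.** We maintain the following claim until $c_0(e')$ is played in phase 5:

$(*)$ Every arm of the sender other than $\nu$ earns zero whenever it is played.

The arm $\nu$ has mean at least $\beta-O(\delta)$ and bonus $O(\delta)$. Under $(*)$, another arm is played only while its count is at most $2R_i/\beta+O(s^2)$. Her other arms thus have total count at most
$$(2V/\beta+O(\delta))W+O(s^2).\tag{9}$$

While $s\le\max\{1,2s(W)\}$, the receiver's indices other than that of $h_0$ are at most $2+O(\delta)$. By Lemma 5 and (9), the mean of $h_0$ is at least $a_0$. He therefore plays only $h_0$, and $(*)$ holds.

Afterwards $t\ge W^4$ and $s\ge1$, so (9) is $O(t^{1/4})$. The payoffs of $\nu$ are nondecreasing, apart from $O((\log t)^2)$ exceptional plays by Step 2. Hence all draws of $\nu$ in $(t/2,t)$ are at most $x_\nu(t)+O(t^{-1/5})$. Its draw in round $t$ is within $O(t^{-1/5})$ of $x_\nu(t)$.

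Fix another arm $i$ of the sender. By Lemma 1(c) and (9), there is a round in $(t/2,t)$ in which its score is at least $0.8L$ and $\nu$ is played. By $(*)$, its mean has not risen since then. Thus, in round $t$,
$$x_i+0.8s/\sqrt{N_i}\le x_\nu+O(t^{-1/5}).$$
Since $s/\sqrt{N_i}\ge ct^{-1/8}$, a score of at most $0.75L$ cannot make $i$ win. Lemma 1(d) now gives:

$(**)$ Whenever the receiver plays an arm with count below $t^{0.3}$, the sender plays $\nu$.

By Step 2, his only arms with larger counts are the $h_j$ of the phases reached so far. Against these, only $\nu$, some $r_k$, and $c_0(e')$ in phase 5 have positive payoffs. The $r_k$ earn zero against $h_0$ and $h_1$. By (5), their indices stay below $b/7$ for $s\le7S_1$. The mean of $\nu$ is at least $b/6-O(\delta)$ from the first play of $h_2$ onward, so the $r_k$ are no longer played. This maintains $(*)$.

**Step 2: The receiver's arms return in order.** By $(**)$ and (9), in phase $j$ the arm $h_j$ has mean $a_j+O(\delta)$ and bonus $O(\delta)$, once $t\ge W^4$. Any arm that earns less than $a_j$ against $\nu$ has mean at most $a_j-c$. Such an arm is played only while its count is $O(s^2)$.

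The arm $h_{j+1}$ is not played while its index is below $a_j-C\delta$. Suppose its index, computed from its statistics at the end of the relay, exceeds $a_j+C\delta$. By (1) and $(**)$, its actual index also exceeds $a_j+C\delta$. Then $h_j$ loses in every lucky round of $h_{j+1}$. The inferior arms can absorb only $O(s^2)$ of these rounds. Since $s^2\le2\log t$, the phase ends within one window.

The arm $h_1$ is light, so $s_0=O(s(W))$. For $j\ge1$, the argument gives
$$s_j=(1+O(\delta))S_j,\qquad S_4:=\min\{S_4^+,S_4^-\}.\tag{10}$$
No later arm intervenes. Indeed, $S_1:S_2:S_3:S_4^\pm$ is close to $1:2:3:4$. The largest index that a later arm reaches in phases 1–3 is at most
$$1+\tfrac52\cdot\tfrac34e^{0.03}+O(\delta)<3.$$
In phase 4, the margin on $\sum_i\gamma_i=\log(S_4^-/S_4^+)$ lets the correct arm finish before the other is played.

Define the new registers from the actual ending times:
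$$s_3=3s_1e^{\xi'},\qquad s_2=2s_1e^{\zeta'}.$$
By (7) and (10), $(\xi',\zeta')=(-\gamma_2,\gamma_3)+O(\delta)$.

**Step 3: The final indices.** Put $\bar\delta=W^{-1/4}$. Once $s^2\ge cW$, we have $\log t\ge cW/2$. The errors from Lemma 1, and the error in the mean and the bonus of the current $h_j$, are then $O(\bar\delta)$.

The arms of $e'$ were light during the relay, so their initial counts and weights are $O(\log W)$. Consider one that belongs to the receiver and earns $u$ against $\nu$. In phase $j$, it is played only if its index is at least $a_j-O(\bar\delta)$. In the last window of the phase, some lucky round of this arm is won by $h_j$, so its index is then at most $a_j+O(\bar\delta)$. Earlier rounds, with $s^2<cW$ for small $c$, are covered by the count bound $O(s^2)$. At the end of phase 4, its mean is therefore $u+O(\bar\delta)$, and
$$\sqrt N=(1+O(\bar\delta))\max_{1\le j\le4}\frac{s_j}{a_j-u}.\tag{11}$$

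The same lucky-round argument bounds the index of each of his arms that earns zero by $a_4+O(\bar\delta)$. This bound also holds for the earlier $h_j$ and the losing arm $h_5^\pm$. Indices grow at most proportionally to $s$. Hence all these indices stay below $5.5$ until $s=6s_1(1+O(\bar\delta))$, and he plays only $h_5$ in phase 5.

Now consider the sender. The mean of $\nu$ is $b/6+O(\bar\delta)$ well before phase 1 ends. It rises to $b+O(\bar\delta)$ once $t$ has grown by a further factor $1/\bar\delta$. During this rise, $s$ changes by a factor $1+O(\bar\delta)$.

The preceding argument, with $\nu$ in place of $h_j$, shows that all her other indices are at most $b/6+O(\bar\delta)$ at $s_1$. Her arms of $e'$ have mean $O(\bar\delta)$ and satisfy
$$\sqrt N=(1+O(\bar\delta))\,6s_1/b.$$
This remains true until their indices reach $b$, because $s/x_\nu\le(1+O(\bar\delta))6s_1/b$ in the meantime. The arm $c_0(e')$ earns $4/3>b$ against $h_5$. The argument of Step 2 therefore ends phase 5 at
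$$s_5=(1+O(\bar\delta))\,6s_1.$$

**Step 4: Readiness.** Let $W'$ be this time. Then $s(W')^2\asymp W$, so $\delta'\asymp\bar\delta$. The players exchange roles, and the last part of Step 3 gives (R3).

By (11), the new sender's arms of $e'$ have indices
$$u+\min_{1\le j\le4}(a_j-u)\frac{6s_1}{s_j}+O(\delta').$$
For $u=3-12\eta$, the first three terms in the minimum are $72\eta$, $39\eta e^{-\zeta'}$ and $36\eta e^{-\xi'}$. For $u=3-2\eta$, they are $12\eta$, $9\eta e^{-\zeta'}$ and $16\eta e^{-\xi'}$. In both cases the fourth term exceeds $0.7$. The two indices are thus $\ell^{\xi'}+O(\delta')$ and $\ell^{\zeta'}+O(\delta')$. For $u=0$, the index lies between 5 and $5.5$. Phase 5 began before time $\sqrt{W'}$, which gives the counts in (R2).

Finally, $\nu$, $c_0(e')$ and the arms $h_j$ used in the phases are tight. Every other arm has count $O(W)$ and a bounded index, so its count is $\asymp s(W')^2$. This proves (R1). ∎

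## Appendix G: Proof of Theorem 2

**Initialization.** Work on the event of Lemma 1. Given $n$, choose an integer $W\ge t_0$ so large that $\delta_0:=(\log W)^{-1/4}\le c4^{-n}$, for a sufficiently small constant $c$.

For the five arms $h_2,\dots,h_5^\pm$ of the initial node, choose integers $M_h\asymp W$ with sum at most $W/2$. Choose them so that, as counts, they store
$$(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(0,\ \zeta_04^{-n},\ \zeta_0,\ 0)+O(\delta_0).$$
Give these arms prior means $M_h-1/2$. Give $h_1$, $\nu$ and $\omega$ prior means $1$, $1/6$ and $(W-1/2)/6$. All other prior means are zero.

Suppose first that each player always chooses an arm with the largest mean. Player 2 plays $\omega$ until its count is $W$, and then plays $\nu$. Before that switch, Player 1 brings the five counts to $M_h$ and moves to $h_1$. The comparisons that determine this outcome have margins at least $1/(12W)$. By Lemma 1, we can compute $K$ so large that Thompson sampling has the same outcome up to time $W^4$ and $s(W^4)\le1$.

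At that time, $h_1$ has mean $3+O(W^{-3})$, the five arms have means $1+O(1/W)$, and $\nu$ has mean $1/6$. The proof of Lemma 6 now applies from phase 1, with accuracy $\delta_0$. There are no arms $r_k$ at this node, and Player 1 keeps $h_1$ while $s\le1$. Play therefore becomes ready for the first test, with registers $(-\zeta_04^{-n},\zeta_0)+O(\delta_0)$.

All these choices are computable from $n$. The game and the finitely many constants are fixed once $\varepsilon$ is fixed.

**Induction.** Apply Lemmas 5 and 6 repeatedly, with reference times $W_m$. We have
$$W_m\ge\exp(\delta_m^{-4}/2),\qquad\delta_{m+1}\asymp W_m^{-1/4},$$
so $\delta_{m+1}\le\delta_m^2$. By Lemma 3, the errors satisfy (6). Lemma 2 then supplies the hypotheses for the next application and shows that play follows the program.

In every round of these stages, at least one player uses an arm other than $D$ or $D'$. During a relay this is the player who keeps a fixed arm. During a rest it follows from Step 1 of Appendix F. The equilibrium is therefore not played before the terminal node is reached.

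**The case $n\notin\mathcal H$.** The induction continues forever. In every round, each player has an arm whose draw is at least $\beta_*-o(1)$. Every arm thus has index at least $\beta_*-o(1)$ when it is played. Applying this at the last play of each arm before $t$, we obtain for either player
$$\sum_iR_i\ge(\beta_*-o(1))t-s(t)\sum_i\sqrt{N_i}-O(1)=(\beta_*-o(1))t.$$
The prior means and the accumulated noise contribute $o(t)$. Both equilibrium payoffs are at most $3b^\dagger=\varepsilon\beta_*$, which proves part 2.

**The case $n\in\mathcal H$.** Play becomes ready for the terminal node at some time $W$. Apply Lemma 4 to Player 2, with target $D'$ and level $b^\dagger$. Player 1 keeps $D$, which earns $4/3$ in all but $O(\delta W)$ of these rounds.

Now repeat Step 1 of Appendix F, with $D'$ in place of $\nu$ and $D$ in place of $h_0$. Until time $W^4$, Player 1's other indices are at most $2b^\dagger+O(\delta)$, while the mean of $D$ is at least $3b^\dagger-O(\delta)$. After that time, $(**)$ prevents simultaneous exploration.

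No other arm earns anything against $D$ or $D'$, so this phase never ends. Each other arm earns zero and has count $O(W+s^2)$. Lucky rounds show that its index stays bounded, so its count tends to infinity. Its posterior mean and variance therefore tend to zero. The posteriors of $D$ and $D'$ concentrate at $3b^\dagger$ and $b^\dagger$. Both equilibrium choice probabilities tend to one. ∎

## Appendix H: Proof of Theorem 1

Take the game of Theorem 2, with $m$ arms per player. We will give all arms a common prior mean $\Lambda$. Subtracting $\Lambda$ from every payoff and prior mean does not change the choices. After multiplication by $K$, this gives standard normal priors.

Let $R_i^0$ be the initial weights of Appendix G, with those of $h_1$ and $\nu$ doubled. Choose an integer $\Lambda>2\max_iR_i^0$. Add *dummy* arms until each player has $d\ge2m^2/\varepsilon$ arms, with the following payoffs:

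- A dummy earns zero against an original arm and $-\Lambda$ against a dummy.
- An original arm $i$ earns $R_i^0-\Lambda$ against a dummy.

A dummy is never a best reply. Hence $(D,D')$ remains the unique pure equilibrium and remains strict. Apply Lemma 1 with $d$ arms per player and failure probability $\varepsilon/2$.

**The opening rounds.** Consider the process in which each player always chooses the unplayed arm with the largest fresh normal variable. It produces two independent uniform permutations. The probability that two original arms meet is at most $m^2/d\le\varepsilon/2$.

If no two original arms meet, every played arm has mean at most $\Lambda/2$. For large $K$, Thompson sampling then agrees with this process during the first $d$ rounds.

Each original arm now has count 2 and weight $R_i^0$. Each player has exactly $m$ dummies of weight $\Lambda$, and the remaining dummies have weight zero. The former have the largest means, so they meet each other in the next $m$ rounds. After that, all dummies have weight zero.

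The initialization in Appendix G now applies, up to a bounded shift in time. The doubled weights give $h_1$ and $\nu$ their required means.

**Later dummy plays.** From this point the dummies behave as idle arms, except that they inflict payoffs of size $O(\Lambda)$ on the opponent. Up to time $t$, they are played $O(s^2)=O(\log t)$ times. A dummy can be played only when $s\ge c$, that is, when $t\ge\exp(c^2K^2/2)$. Choose $K$ so large that $\Lambda\le t^{0.01}$ at all such times.

Whenever an idle arm is explored in Appendices E–G, the opponent is using an arm with count at least $t^{0.3}$ and mean bounded away from zero. During a descent, this follows from the initial $cW$ rounds in Lemma 4. During a rest, it follows from Step 1 of Appendix F. By the same induction, dummies never meet again.

The total effect of the dummies on the mean of an affected arm with count $N$ is therefore $O(N^{-0.9})$. This is below every error allowance used in those appendices, including the allowance $t^{-1/5}$ for $\nu$. The affected means also remain positive. All conclusions of Appendix G thus continue to hold.

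Finally, take $K(\beta_*-3b^\dagger)\ge1$. This gives the payoff gap in part 2, and the total failure probability is at most $\varepsilon$. ∎
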